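\documentclass[12pt]{article}

\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\OPT}{C_{\mathrm{opt}}}
\newcommand{\GA}{\textsc{Assign-Groups}}
\newcommand{\CA}{\textsc{Assign-Chains}}
\newcommand{\BA}{\textsc{Assign-Blocks}}
\newcommand{\AU}{\textsc{Assign-U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\block}[1]{\begin{center}\fbox{\begin{minipage}[t]{0.95\textwidth}#1\end{minipage}}\end{center}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Online scheduling of jobs with\\ low-rank processing times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
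Online makespan minimization has a constant competitive ratio on related machines, whose matrix of processing times has rank one, and a logarithmic ratio on unrelated machines. We determine the optimal ratio, up to constant factors, for every bound on the rank. With $m$ machines and at least $f$ \emph{favorite} (fastest) machines per job, it is $\Theta(1)$ for rank one, $\Theta(\log\log\frac mf)$ for rank two, and $\Theta(\log\frac mf)$ for rank three or more. The choice $f=1$ imposes no restriction. The upper bounds are deterministic and need no factorization of the matrix in advance. The lower bounds hold for randomized algorithms.

The doubly logarithmic lower bound already applies to related machines if each job has an overhead that does not depend on the speed. The matching upper bound extends to every \emph{single-crossing} model that is known in advance, whatever its rank. In such a model the job types are ordered so that the relative speed of any two machines changes monotonically. We obtain the same tight bound for related machines with memory constraints, and for unrelated machines with a known order from fastest to slowest.
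\end{abstract}

\section{Introduction}

In online makespan minimization, a scheduler receives a list of jobs and must place each one on one of $m$ machines before it sees the next. Its cost is the largest total processing time on a machine. Its \emph{competitive ratio} compares this cost with that of the best offline schedule.

Two classical models mark the ends of the subject. On \emph{related} machines, a processing time is a job size divided by a machine speed, and a constant ratio is possible \citep{AAFPW}. On \emph{unrelated} machines, the processing times are arbitrary, and the optimal ratio is $\Theta(\log m)$ \citep{AAFPW,ANR}.

\citet{CPX} argued that real systems lie between these ends, and looked for the features that make an intermediate model easy or hard. They showed that the ratio is $\Theta(\log\frac mf)$ if every job has at least $f$ fastest machines, which they call its \emph{favorite} machines. Their motivating examples, a factory with two products and a CPU--GPU cluster, share a second feature: the matrix of processing times has \emph{rank at most two}. This structure also occurs when no two machines are alike and each job has a single favorite.

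\begin{example}[Two resources]\label{ex:two}
Job $j$ performs $a_j$ memory transfers and $b_j$ arithmetic operations, which take time $u_i$ and $v_i$ each on machine $i$. Its processing time is $a_ju_i+b_jv_i$. If the two activities overlap, the time is $\max\{a_ju_i,b_jv_i\}$, as in the \emph{roofline} model \citep{WWP}. If only the processor speeds differ, the sum becomes $a_j+b_jv_i$, in the spirit of \citet{Amdahl}. We call the last case \emph{related machines with overhead}.
\end{example}

\begin{example}[Speed and memory]\label{ex:mem}
Each machine has a speed and a memory size, and each job has a size and a memory requirement. A job may run only where it fits, and there it takes its size divided by the speed. These \emph{hierarchical related machines} are a limiting case of rank two. Speeds alone allow a constant ratio, and so do memory constraints alone \citep{BFN}.
\end{example}

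For these examples, the best bounds we know of in the literature are a constant from below and the bound for unrelated machines from above. We show that the true ratio is doubly logarithmic.

\subsection{Our contributions and relation to earlier results}

Let $p_{ji}$ be the processing time of job $j$ on machine $i$. The \emph{rank} of an instance is the rank of the matrix $(p_{ji})$. In asymptotic expressions, $\log x$ stands for $\max\{1,\log_2x\}$.

\begin{theorem}\label{thm:main}
Consider instances of rank at most $r$ on $m$ machines in which every job has at least $f$ favorite machines. The optimal competitive ratio, deterministic or randomized, is
\[
\Theta(1)\ \text{ for } r=1,\qquad
\Theta\Big(\log\log\frac mf\Big)\ \text{ for } r=2,\qquad
\Theta\Big(\log\frac mf\Big)\ \text{ for } r\ge3 .
\]
The algorithms know only $m$, $f$ and $r$. The lower bounds hold even if the matrix has a nonnegative factorization of dimension $r$ whose machine vectors are given in advance.
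\end{theorem}

The main content is the case $r=2$, in both directions. The case $r=1$ is classical. For $r\ge3$, the upper bound is due to \citet{CPX}, and the lower bound combines two known constructions.

\paragraph{Beyond rank two.}
Our algorithm uses only the following property, which does not bound the rank.
\begin{quote}
(\emph{Single-crossing model}) Every job has a size and a type. The types come from a known, linearly ordered set. For any two machines, the ratio of their processing times is a monotone function of the type.
\end{quote}
Every such model has ratio $O(\log\log\frac mf)$ (Theorem~\ref{thm:sc}). Along the way we prove the same bound for \emph{ordered machines}, that is, unrelated machines with a known numbering such that $p_{j1}\le\dots\le p_{jm}$ for all jobs. Table~\ref{tab:results} lists the resulting tight bounds.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
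\hline
Model & Earlier bounds & This paper\\
\hline
Related machines (rank one) & $\Theta(1)$ & \\
Two types of machines & $\Theta(1)$ & \\
Hierarchical identical machines & $\Theta(1)$ & \\
\hline
Related machines with overhead & $\Omega(1)$, $O(\log\mu)$ & $\Theta(\log\log\mu)$\\
Rank two; roofline & $\Omega(1)$, $O(\log\mu)$ & $\Theta(\log\log\mu)$\\
Hierarchical related machines & $\Omega(1)$, $O(\log\mu)$ & $\Theta(\log\log\mu)$\\
Ordered machines & $\Omega(1)$, $O(\log\mu)$ & $\Theta(\log\log\mu)$\\
Single-crossing & $\Omega(1)$, $O(\log\mu)$ & $\Theta(\log\log\mu)$\\
\hline
Rank three & $O(\log\mu)$ & $\Theta(\log\mu)$\\
Unrelated machines & $\Theta(\log\mu)$ & \\
\hline
\end{tabular}
\caption{Competitive ratios with $f$ favorites per job, where $\mu=m/f$. Each entry refers to the worst choice of machines within the model.}
\label{tab:results}
\end{table}

The algorithm rests on a decomposition of the model (Lemma~\ref{lem:blocks}). We cut the ordered set of types into blocks so that each machine is useful to at most two blocks. The machines useful to one block form $O(\log\frac mf)$ chains, each ordered by speed up to a factor of two. Each chain can in turn be replaced by $O(\log\frac mf)$ groups of machines. A block therefore behaves like $O(\log^2\frac mf)$ unrelated machines. None of these counts depends on the number of types or on the range of the processing times.

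\paragraph{The speed ratio and other norms.}
Suppose that the processing times come from $r\ge3$ resources with known nonnegative machine vectors, and that no job is more than $s$ times slower on one machine than on another. If $\log_2s\ge(\log_2r)^2$, the optimal ratio is $\Theta(\min\{\log\frac mf,\ r\log\log s\})$ (Theorem~\ref{thm:speed}). We also treat the $\ell_q$ norm of the loads with $f=1$, where rank two has ratio $\Theta(\min\{q,\log\log m\})$ (Theorem~\ref{thm:norm}).

\paragraph{Ideas taken from prior work.}
The exponential potential and the doubling scheme of Section~\ref{sec:groups} come from the algorithm \AU{} of \citet{AAFPW}. Geometric grouping is a standard tool for related machines \citep{IKPS,CIS}. Approximately favorite machines appear in \citet[Section~5]{CPX}.

Our lower bounds use the halving adversary of \citet{ANR}. The construction closest to our rank-two lower bound is that of \citet{CIS}, for related machines under a specially designed symmetric norm. They too simulate eligibility constraints with fast groups that are too small and large groups that are too slow. On related machines this cannot give an unbounded ratio for the makespan. We show that it does once jobs have an overhead. For higher rank we use the known encoding of $R$ resource constraints in rank $R+1$ \citep{BKTW,MJ}.

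\subsection{Related work}

\noindent\emph{Related machines.}
The ratio $8$ of \citet{AAFPW} was improved by \citet{BCK}; see \citet{CX} for recent progress on the constants. \citet{IKPS} give a constant ratio for every $\ell_q$ norm. They also prove a logarithmic lower bound for vector jobs with a separate speed in each dimension. There a machine has one load per dimension, whereas here it has a single load. For general symmetric norms no constant ratio is possible \citep{CIS}.

\smallskip\noindent\emph{Two types of machines and hierarchical machines.}
\citet{Imreh} and \citet{CYZ} give constant ratios for two sets of identical machines. \citet{BFN} do so for identical machines with a linear hierarchy of eligibility. \citet{LL} survey scheduling under eligibility constraints.

\smallskip\noindent\emph{Low rank.}
\citet{BKTW} introduced the rank as a parameter of the offline problem and gave a quasi-polynomial approximation scheme for rank two. Rank three is APX-hard \citep{CMYZ}, and it is NP-hard to approximate within a factor below $3/2$ \citep{MPR}. We are not aware of an earlier study of the online problem by rank.

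\smallskip\noindent\emph{Ordered and single-crossing processing times.}
Ordered machines are called \emph{consistent} in the literature on heterogeneous computing \citep{Braun}. Single-crossing means that, after sorting, the logarithms of the processing times form a Monge matrix \citep{BKR}. In economics the same condition expresses comparative advantage \citep{Costinot}.

\section{Model and preliminaries}\label{sec:model}

\paragraph{Favorite machines.}
Job $j$ reveals its processing times $p_{j1},\dots,p_{jm}$ on arrival and must be assigned at once and for good. Processing times are positive and finite, except that Example~\ref{ex:mem} forbids some assignments. Let $p_j=\min_ip_{ji}$. The favorites of $j$ are the machines with $p_{ji}=p_j$. Every job has at least $f$ favorites, where $f$ is known, and we write
\[
\mu:=m/f .
\]
The optimal makespan is $\OPT$. An algorithm is $\rho$-competitive if its expected makespan is at most $\rho\,\OPT$ on every fixed sequence of jobs.

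\paragraph{Resources.}
In an \emph{$r$-resource instance}, machine $i$ has a vector $(u_{i1},\dots,u_{ir})\in\R^r_{\ge0}$ that is known in advance. Job $j$ has a vector $(a_{j1},\dots,a_{jr})\in\R^r_{\ge0}$, and $p_{ji}=\sum_ka_{jk}u_{ik}$. Such an instance has rank at most $r$.

\paragraph{The single-crossing setting.}
A \emph{single-crossing model} consists of a linearly ordered set $T$ of types and functions $\tau_1,\dots,\tau_m:T\to(0,\infty)$ such that
\begin{equation}\label{eq:sc}
\tau_{i'}(t)/\tau_i(t)\ \text{ is nondecreasing in $t$ whenever } i<i' .
\end{equation}
The model is known in advance. Job $j$ reveals a type $t_j\in T$ and a size $w_j>0$, and $p_{ji}=w_j\tau_i(t_j)$.

\paragraph{Moving jobs to favorites.}
We shall repeatedly use the following bound on list scheduling among favorite machines.

\begin{observation}\label{obs:fav}
Suppose that each job in a set $J$ is offered at least $\varphi>0$ of its favorites, and takes the one with the least load from earlier jobs of $J$. Then $J$ adds at most $\frac1\varphi\sum_{j\in J}p_j+\max_{j\in J}p_j$ to any machine.
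\end{observation}

Indeed, the total load from $J$ never exceeds $\sum_{j\in J}p_j$, and the chosen machine carries at most a $1/\varphi$ fraction of it before the job is placed.

\section{The rank-two and single-crossing models}

We build the algorithm in three steps, for groups, for chains, and for single-crossing models. We then prove the matching lower bound.

\subsection{Machines in few groups}\label{sec:groups}

Fix disjoint nonempty sets of machines $G_1,\dots,G_K$, called \emph{groups}. They need not cover all machines. Let $P_{jg}=\max_{i\in G_g}p_{ji}$. The \emph{height} of an assignment $\sigma$ of jobs to groups is
\[
\max\Big\{\max_jP_{j,\sigma(j)},\ \ \max_g\frac1{|G_g|}\sum_{j:\,\sigma(j)=g}P_{jg}\Big\}.
\]
Let $\Lambda^*$ be the minimum height for the whole input. The following algorithm runs \AU{} on the groups and list scheduling inside each group.

\block{Algorithm \GA: Keep an estimate $\Lambda$, initially $\min_gP_{1g}$, and a counter $x_g$ for each group, initially $0$. Let $\Phi=\sum_g(3/2)^{x_g}$.

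\smallskip
Group $g$ is \emph{admissible} for job $j$ if $P_{jg}\le\Lambda$. Choosing it adds $z_{jg}=P_{jg}/(|G_g|\Lambda)$ to $x_g$. Choose the admissible group that increases $\Phi$ least, and put $j$ on the machine of that group with the least load in the current phase.

\smallskip
If no group is admissible, or if the choice would make $\Phi>2K$, start a new phase instead: double $\Lambda$, reset the counters, and consider $j$ again.}

\begin{lemma}\label{lem:groups}
The makespan of \GA{} is at most $4\big(1+\log_{3/2}(2K)\big)\Lambda^*$.
\end{lemma}

\begin{proof}
We first show that a phase with $\Lambda\ge\Lambda^*$ never ends. Let $\sigma$ have height $\Lambda^*$. Then $\sigma(j)$ is admissible for every job $j$, and $\sum_{j:\sigma(j)=g}z_{jg}\le1$ for every $g$.

Let $x$ and $\Phi$ be the values after some tentative choice in this phase. Counters only grow within a phase, and $(3/2)^z-1\le z/2$ for $z\in[0,1]$. Hence each job $j$ of the phase so far, including the tentative one, raised the potential by at most $\frac12(3/2)^{x_{\sigma(j)}}z_{j,\sigma(j)}$. Summing gives $\Phi-K\le\Phi/2$. Thus $\Phi\le2K$, and the choice is accepted.

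The first estimate is at most $\Lambda^*$. So all estimates are at most $2\Lambda^*$, and their sum is at most $4\Lambda^*$. In each phase we have $x_g\le\log_{3/2}(2K)$, and the average load added to $G_g$ is at most $x_g\Lambda$. List scheduling exceeds this average by at most one job, whose processing time is at most $\Lambda$. Summing over the phases proves the lemma.
\end{proof}

\subsection{Machines in few chains}

A list of machines is a \emph{chain} if $p_{ji}\le2p_{ji'}$ for every job $j$ whenever $i$ precedes $i'$ in the list. Suppose that the machines are partitioned into $\kappa$ chains that are known in advance. Ordered machines are a special case with $\kappa=1$.

\block{Algorithm \CA: Let $e=\lfloor f/(2\kappa)\rfloor+1$. In each chain, group $0$ consists of the positions $1,\dots,e$, and group $g\ge1$ consists of the positions $2^{g-1}e+1,\dots,2^ge$. Keep group $g\ge0$ only if the chain has at least $2^ge$ machines. Run \GA{} on the groups of all chains together.}

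At least one group is kept, because $\kappa(e-1)\le f/2<m$.

\begin{theorem}\label{thm:chains}
On $\kappa$ known chains, \CA{} is $O(\log\kappa+\log\log\mu)$-competitive.
\end{theorem}

\begin{proof}
Since $e>f/(2\kappa)$, the number of groups satisfies
\begin{equation}\label{eq:K}
K\le\kappa\big(1+\log_2(2\kappa\mu)\big).
\end{equation}
By Lemma~\ref{lem:groups}, it suffices to show that $\Lambda^*\le12\,\OPT$.

Start from an optimal schedule. At most $f/2$ machines have a position smaller than $e$ in their chain. The jobs on these machines satisfy $\sum p_j\le\frac f2\OPT$, and each of them has at least $f/2$ favorites elsewhere. Move them there by Observation~\ref{obs:fav}. The new schedule has makespan at most $3\,\OPT$ and uses only positions $e$ and higher.

Now suppose that job $j$ runs on machine $i$, whose position lies in $[2^ge,2^{g+1}e)$. Assign $j$ to group $g$ of the same chain. This group was kept, and each of its machines equals or precedes $i$. Hence $P_{jg}\le2p_{ji}\le6\,\OPT$. The group receives the jobs of at most $2^ge\le2|G_g|$ machines, so their values $P_{jg}$ sum to at most $12|G_g|\,\OPT$.
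\end{proof}

\subsection{The general upper bound}

\begin{theorem}\label{thm:sc}
Every single-crossing model has a deterministic $O(\log\log\mu)$-competitive algorithm. The implied constant is absolute.
\end{theorem}

Call machine $i$ a \emph{near-favorite} of type $t$ if $\tau_i(t)\le\mu\min_{i'}\tau_{i'}(t)$. The proof rests on the following description of the near-favorites.

\begin{lemma}\label{lem:blocks}
The set $T$ can be partitioned into at most $m$ blocks $T_1,T_2,\dots$ with the following properties. Let $B_\beta$ be the set of machines that are near-favorites of some type in $T_\beta$.
\begin{enumerate}
\item[(a)] Every machine belongs to at most two of the sets $B_\beta$.
\item[(b)] For jobs with types in $T_\beta$, the set $B_\beta$ can be partitioned into at most $2+4\log_2\mu$ chains.
\end{enumerate}
The blocks and the chains depend only on the model and on $f$.
\end{lemma}

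\begin{proof}
Let $I_i$ be the set of types of which $i$ is a near-favorite. It is the intersection over $i'$ of the sets $\{t:\tau_i(t)/\tau_{i'}(t)\le\mu\}$. By \eqref{eq:sc}, each of these is an initial or a final segment of $T$. Hence $I_i$ is an interval: it contains every type that lies between two of its elements. The intervals $I_1,\dots,I_m$ cover $T$.

\smallskip\noindent\textbf{The blocks.}
Let $R_1=T$. While $R_\beta\ne\emptyset$, consider the machines $c$ for which $I_c\cap R_\beta$ is a nonempty initial segment of $R_\beta$. Such a machine exists. Otherwise, for every $c$ some $t_c\in R_\beta$ would lie strictly below all of $I_c\cap R_\beta$, and the smallest $t_c$ would not be covered.

Initial segments are nested, so we can choose a machine $c_\beta$ whose segment is largest. Let $T_\beta$ be this segment, and let $R_{\beta+1}=R_\beta\setminus T_\beta$. No machine is chosen twice, so there are at most $m$ blocks.

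\smallskip\noindent\textbf{Property (a).}
Suppose that $I_i$ meets both $T_\beta$ and $T_{\beta'}$, where $\beta'\ge\beta+2$. Then $I_i\cap R_{\beta+1}$ is an initial segment of $R_{\beta+1}$ that strictly contains $T_{\beta+1}$. This contradicts the choice of $c_{\beta+1}$.

\smallskip\noindent\textbf{Property (b).}
Fix $\beta$ and write $c=c_\beta$. For $i\in B_\beta$, define
\[
\phi_i(t)=\frac{\tau_i(t)}{\tau_c(t)},\qquad\theta_i=\inf_{t\in T_\beta}\phi_i(t).
\]
Machine $c$ is a near-favorite throughout $T_\beta$, so $\theta_i\ge1/\mu$. Machine $i$ is a near-favorite somewhere in $T_\beta$, so $\theta_i\le\mu$. Classify the machines of $B_\beta$ by whether $i\ge c$ and by the value of $\lfloor\log_2(\mu\theta_i)\rfloor$. There are at most $2(1+2\log_2\mu)$ classes. We claim that each class, listed by increasing $|i-c|$, is a chain.

Let $c\le i<i'$ be in the same class, and let $t\in T_\beta$. By \eqref{eq:sc}, the ratio $\tau_i/\tau_{i'}$ is nonincreasing. For every $t'\le t$ in $T_\beta$ we therefore have
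\begin{equation}\label{eq:chain}
\frac{\tau_i(t)}{\tau_{i'}(t)}\le\frac{\phi_i(t')}{\phi_{i'}(t')}\le\frac{\phi_i(t')}{\theta_{i'}} .
\end{equation}
Since $\phi_i$ is nondecreasing, its infimum over these $t'$ is $\theta_i$. Thus $\tau_i(t)/\tau_{i'}(t)\le\theta_i/\theta_{i'}\le2$.

If instead $i'<i<c$, then $\tau_i/\tau_{i'}$ is nondecreasing and $\phi_i$ is nonincreasing. Now \eqref{eq:chain} holds for all $t'\ge t$ in $T_\beta$, and taking the infimum gives the same conclusion.
\end{proof}

\block{Algorithm \BA: For each block $T_\beta$, run a separate copy of \CA{} on the chains of $B_\beta$. Give each job to the copy whose block contains its type. Each copy ignores the load placed by the others.}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Consider the jobs that an optimal schedule does not place on near-favorites. Each takes more than $\mu p_j$, and the total load is at most $m\,\OPT$. These jobs therefore satisfy $\sum p_j\le f\,\OPT$. Moving them to favorites by Observation~\ref{obs:fav} gives a schedule of makespan at most $3\,\OPT$ in which every job runs on a near-favorite.

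Hence the jobs with types in $T_\beta$, restricted to the machines $B_\beta$, form an instance with optimum at most $3\,\OPT$. This instance has at most $m$ machines, and each of its jobs keeps all of its favorites. By Lemma~\ref{lem:blocks}(b) and Theorem~\ref{thm:chains}, each copy has makespan $O(\log\log\mu)\,\OPT$. By Lemma~\ref{lem:blocks}(a), each machine receives load from at most two copies.
\end{proof}

For rank two, the model can be learned from the jobs themselves.

\begin{corollary}\label{cor:rank2}
Instances of rank at most two have a deterministic $O(\log\log\mu)$-competitive algorithm that knows only $m$ and $f$.
\end{corollary}

\begin{proof}
As long as all rows $(p_{j1},\dots,p_{jm})$ are proportional to the first, run \BA{} on the model with this single type.

When the first nonproportional row arrives, it and the first row span a plane that contains every row of the instance. This plane meets $\R^m_{\ge0}$ in a closed, pointed, two-dimensional cone, which is generated by two nonnegative vectors $u$ and $v$. The rows are positive, so $u_i+v_i>0$ for all $i$. Define
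\[
\tau_i(t)=(1-t)u_i+tv_i,\qquad T=\{t\in[0,1]:\tau_i(t)>0\text{ for all }i\}.
\]
Every row is a positive multiple of $(\tau_1(t),\dots,\tau_m(t))$ for some $t\in T$.

Number the machines by nondecreasing $v_i/(u_i+v_i)$. For $i<i'$, the derivative of $\tau_{i'}/\tau_i$ on the interval $T$ is $(u_iv_{i'}-u_{i'}v_i)/\tau_i^2\ge0$. So \eqref{eq:sc} holds, and we run a fresh copy of \BA{} on the remaining jobs. The two runs together lose a factor of at most two.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lb2}
Let $h\ge1$ be an integer with $(h+1)^{2^h}\le\mu$. There are $m$ related machines with known speeds on which every randomized algorithm has ratio at least $h/8$ for jobs with overhead and $f$ favorites. In particular, the ratio for $2$-resource instances is at least $(\frac18-o(1))\log_2\log_2\mu$ as $\mu\to\infty$.
\end{theorem}

We use a form of the halving argument that allows part of each batch of jobs to escape from the machines it is meant for.

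\begin{lemma}\label{lem:halving}
Place $2^h$ disjoint groups of machines at the leaves of a complete binary tree of depth $h$, and identify each node with the set $D$ of groups below it. Suppose that each internal node $D$ has a batch $J_D$ of jobs with the following properties.
\begin{enumerate}
\item[(i)] For each child $D'$ of $D$, the batch can be scheduled on the groups of $D'$ with makespan at most $2$.
\item[(ii)] In every schedule of the batch with makespan $C<h$, the average loads $x_g$ of the groups satisfy $\frac1{|D|}\sum_{g\in D}x_g\ge\frac12-\frac Ch$.
\end{enumerate}
Then every randomized algorithm has ratio at least $h/8$ on sequences of these batches.
\end{lemma}

\begin{proof}
The inequality in (ii) also holds for $C\ge h$, since its right side is then negative. Choose a uniformly random leaf $g^*$, and release the batches along the path from the root to $g^*$. Offline, put each batch on the child that the path does not enter. These children are disjoint, so $\OPT\le2$.

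Fix a deterministic algorithm, and let $C$ be its final makespan. Given that the path reaches $D$, the placement of $J_D$ is determined and $g^*$ is uniform in $D$. The makespan of $J_D$ alone is at most $C$. By (ii), each of the $h$ batches therefore adds at least $\frac12-\E[C]/h$ to the expected average load of $g^*$. Hence $\E[C]\ge h/2-\E[C]$, that is, $\E[C]\ge h/4$. For a randomized algorithm, averaging over its random bits shows that some fixed path gives expected makespan at least $h/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Let $\lambda=h+1$ and $N=2^h$. For $g=0,\dots,N-1$, group $g$ has $f\lambda^g$ machines of speed $\lambda^{-g}$. This uses at most $f\lambda^N\le m$ machines. The remaining machines have speed $\lambda^{-N}$ and form an extra group $N$, which is not in the tree.

The nodes of the tree are the dyadic intervals of $\{0,\dots,N-1\}$. For $D=\{a,\dots,b\}$, the batch $J_D$ has $\frac{|D|}2f\lambda^b$ identical jobs. Their processing time on group $g$ is
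\begin{equation}\label{eq:lb2}
\lambda^{a-b}+\lambda^{g-b}.
\end{equation}
Thus each job has overhead $\lambda^{a-b}$ and size $\lambda^{-b}$, and its favorites are the $f$ machines of group $0$. If a group $g<N$ receives $y_gf\lambda^b$ of these jobs, its average load is
\begin{equation}\label{eq:level}
x_g=y_g\,(1+\lambda^{a-g}).
\end{equation}

For (i), give $\lambda^{b-g}$ jobs to each machine of each group $g\in D'$. Then $y_g=1$ for these $|D|/2$ groups, and every load is at most $2$.

For (ii), let $C<h$. No job is placed on a group $g>b$, where it would take at least $\lambda>C$. For $g<a$, equation \eqref{eq:level} gives $y_g\le C\lambda^{g-a}$. Hence $\sum_{g<a}y_g\le C/(\lambda-1)=C/h$, and
\[
\sum_{g\in D}x_g\ \ge\ \sum_{g\in D}y_g\ \ge\ \frac{|D|}2-\frac Ch .
\]
Lemma~\ref{lem:halving} now gives the ratio $h/8$. The largest $h$ with $(h+1)^{2^h}\le\mu$ is $(1-o(1))\log_2\log_2\mu$.
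\end{proof}

\subsection{Tight bounds for further models}

\begin{corollary}\label{cor:models}
The optimal ratio, deterministic or randomized, is $\Theta(\log\log\mu)$ for related machines with overhead, for ordered machines, for the roofline model, and for hierarchical related machines. Here the machine parameters (for ordered machines, the order) are known in advance and are chosen in the worst case.
\end{corollary}

\begin{proof}
Related machines with overhead are ordered. So Theorems~\ref{thm:chains} and~\ref{thm:lb2} settle the first two models.

\smallskip\noindent\textbf{Roofline.}
Here $\tau_i(t)=\max\{(1-t)u_i,\,tv_i\}$ for $t\in[0,1]$, with $u_i,v_i>0$. Number the machines by nondecreasing $v_i/u_i$. For $i<i'$, the ratio $\tau_{i'}/\tau_i$ is first constant, then proportional to $t/(1-t)$, and then constant again. So \eqref{eq:sc} holds and Theorem~\ref{thm:sc} applies. For the lower bound, replace the sums in \eqref{eq:lb2} and \eqref{eq:level} by maxima. Group $0$ still consists of favorites, and the proofs of (i) and (ii) are unchanged.

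\smallskip\noindent\textbf{Hierarchical related machines.}
For the lower bound, give group $g$ memory $g$. Give the jobs of $J_D$ size $\lambda^{-b}$, no overhead, and memory requirement $a$. Their favorites are the machines of group $a$. We have $y_g=0$ for $g<a$ and $x_g=y_g$ for $g\in D$, so (i) and (ii) follow as before.

For the upper bound, number the machines by nondecreasing memory, and let $1/v_i$ be the speed of machine $i$. The type of a job is the index $t$ of its first eligible machine. Take $L>m\max_iv_i/\min_iv_i$, and set
\[
\tau_i(t)=v_iL^{\max\{0,\,t-i\}} .
\]
For $i<i'$, the ratio $\tau_{i'}/\tau_i$ is nonincreasing in $t$, so \eqref{eq:sc} holds with the order of types reversed. This finite model has the same favorites as the original one, and its optimum is no larger. No ineligible machine is a near-favorite.

Simulate \BA{} on the finite model, and let $C$ be its final makespan. Follow its choices whenever they are eligible. Send the other jobs to favorites by the rule of Observation~\ref{obs:fav}, without changing the simulation. These jobs satisfy $\sum p_j\le mC/\mu=fC$, so the real makespan is at most $3C$.
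\end{proof}

\section{Higher rank and the speed ratio}

An instance has \emph{speed ratio} at most $s$ if $p_{ji}\le s\,p_j$ for all $i$ and $j$. We first complete the proof of Theorem~\ref{thm:main}, and then study the dependence on $s$.

\subsection{Rank three is as hard as unrelated machines}

\begin{lemma}\label{lem:boxes}
Let $h=h_1+\dots+h_d$, where the $h_k$ are integers with $1\le h_k\le\bar h$, and suppose that $2^h\le\mu$. Then every randomized algorithm has ratio at least $h/8$ on $(2d+1)$-resource instances with $f$ favorites per job and speed ratio at most $(2h)^{2^{\bar h+1}+1}$.
\end{lemma}

\begin{proof}
Let $\lambda=2h$. Create a group of $f$ machines for each point $g$ of the grid $\prod_k\{0,\dots,2^{h_k}-1\}$. Give the remaining machines the index $(2^{h_1},0,\dots,0)$, which lies outside the grid. The root of the tree is the whole grid. The children of a box are obtained by halving its first side that has more than one point.

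For a box $D=\prod_k\{a_k,\dots,b_k\}$, the batch $J_D$ has $f|D|/2$ jobs. Their processing time on a machine with index $g$ is
\[
1+\sum_{k=1}^d\Big(\lambda^{2(a_k-g_k)-1}+\lambda^{2(g_k-b_k)-1}\Big).
\]
This is a $(2d+1)$-resource instance, in which the machine vector has the entries $1$, $\lambda^{-2g_k}$ and $\lambda^{2g_k}$ for $k=1,\dots,d$.

Inside $D$, the time lies between $1$ and $1+2d/\lambda\le2$. Outside $D$, it exceeds $1+\lambda$. So the favorites include a whole group inside $D$. Placing one job on each machine of a child gives (i). A schedule with makespan below $h$ keeps all jobs inside $D$, which gives (ii). Lemma~\ref{lem:halving} therefore applies. Finally, all times lie between $1$ and $1+2d\lambda^{2^{\bar h+1}-1}\le\lambda^{2^{\bar h+1}+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $r=1$, the first job reveals the speeds, and related machines have a deterministic $8$-competitive algorithm \citep{AAFPW}. For $r=2$, use Corollary~\ref{cor:rank2} and Theorem~\ref{thm:lb2}. For $r\ge3$, \citet{CPX} give a deterministic $O(\log\mu)$-competitive algorithm for all instances with $f$ favorites per job. Lemma~\ref{lem:boxes} with $d=1$ and $h=\lfloor\log_2\mu\rfloor$ matches it. For bounded $\mu$, all the lower bounds are trivial.
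\end{proof}

\subsection{Tight bounds in terms of the speed ratio}

The three-resource instances above have an exponentially large speed ratio. The next theorem shows that a logarithmic lower bound with three resources requires $\log s\ge\mu^{\Omega(1)}$.

\begin{theorem}\label{thm:speed}
Let $r\ge2$ and $\log_2s\ge(\log_2r)^2$. Consider $r$-resource instances with $f$ favorites per job and speed ratio at most $s$, where $s$ is known. The optimal ratio, deterministic or randomized, is
\[
\Theta\big(\log\log\min\{\mu,s\}\big)\ \text{ for } r=2,\qquad
\Theta\big(\min\{\log\mu,\ r\log\log s\}\big)\ \text{ for } r\ge3 .
\]
The implied constants are absolute.
\end{theorem}

\begin{proof}
\textbf{Upper bounds.}
By Theorem~\ref{thm:main}, it suffices to achieve ratio $O(r\log\log s)$. Let $U_k=\max_iu_{ik}$ and $E=\lceil\log_2(rs)\rceil$. Round each $u_{ik}$ up to the nearest value $\hat u_{ik}\in\{U_k,U_k/2,\dots,U_k/2^E\}$. Then $\hat u_{ik}\le2u_{ik}+U_k/(rs)$. Every job satisfies $a_{jk}U_k\le\max_ip_{ji}\le s\,p_j$, so
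\[
\sum_ka_{jk}\hat u_{ik}\le2p_{ji}+p_j\le3p_{ji}.
\]
Group the machines by their rounded vectors. There are $K\le(E+1)^r$ groups, and $P_{jg}\le3p_{ji}$ for all $i\in G_g$. Hence $\Lambda^*\le3\,\OPT$. Since $s\ge r$, Lemma~\ref{lem:groups} gives ratio $O(r\log\log s)$.

\smallskip\noindent\textbf{Lower bounds.}
The jobs in \eqref{eq:lb2} have speed ratio at most $(h+1)^{2^h}$. For $r=2$, take the largest $h$ for which this is at most $\min\{\mu,s\}$. If there is no such $h\ge1$, the claim is trivial.

Let $r\ge3$ and $L=\log_2s$. We may assume that $\mu\ge2$ and $L\ge6^6$, since otherwise the claimed bound is a constant. Put
\[
\bar h=\lfloor\tfrac13\log_2L\rfloor,\qquad d_0=\lfloor\tfrac{r-1}2\rfloor\ge\tfrac r4,\qquad h=\min\{d_0\bar h,\lfloor\log_2\mu\rfloor\}.
\]
Write $h$ as a sum of $d\le d_0$ integers between $1$ and $\bar h$, and apply Lemma~\ref{lem:boxes}. We have $\log_2(2h)\le\log_2(r\bar h)\le2\sqrt L$. So the binary logarithm of the speed ratio is at most $3L^{1/3}\cdot2\sqrt L\le L$, as required.
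\end{proof}

\section{An extension to other norms}

The three regimes persist if the makespan is replaced by the $\ell_q$ norm of the vector of machine loads. Here we make no assumption on favorites, that is, we take $f=1$.

\begin{theorem}\label{thm:norm}
Let $1\le q<\infty$. For the $\ell_q$ norm and instances of rank at most $r$, the optimal ratio, deterministic or randomized, is $\Theta(1)$ for $r=1$, $\Theta(\min\{q,\log\log m\})$ for $r=2$, and $\Theta(\min\{q,\log m\})$ for $r\ge3$. The implied constants do not depend on $q$.
\end{theorem}

The upper bounds for $r=1$ and $r\ge3$ are known \citep{IKPS,AAGKKV}. For rank two we keep the blocks, chains and groups, and change only the counters of \GA. The proof is in Appendix~\ref{app:norm}.

\section{Conclusion and open questions}

Measured by rank, there is exactly one level of difficulty between related and unrelated machines, and its competitive ratio is $\Theta(\log\log\frac mf)$. Adding an overhead or a memory constraint to related machines already reaches this level. No single-crossing model exceeds it.

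We have not optimized the constants, and the leading constant for rank two is open. Our bounds concern the worst set of $m$ machines. It would be useful to read off the optimal ratio of a given single-crossing model from its functions $\tau_i$. Finally, Theorem~\ref{thm:speed} does not cover the range $\log_2s<(\log_2r)^2$, nor matrices of rank $r\ge3$ that come without a nonnegative factorization.

\appendix
\section{Postponed proof of Theorem~\ref{thm:norm}}\label{app:norm}

We use two published results. Related machines have a deterministic algorithm for the $\ell_q$ norm whose ratio is an absolute constant \citep{IKPS}. This settles $r=1$. Unrelated machines have a deterministic $O(q)$-competitive algorithm \citep{AAGKKV}. For $q\ge\log_2m$, the $\ell_q$ norm is within a factor of two of the makespan, so ratio $O(\log m)$ is also achievable. This gives the upper bound for $r\ge3$. Below, $\OPT$ denotes the optimal norm.

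\subsection{The upper bound for rank two}

As in Corollary~\ref{cor:rank2}, it suffices to treat a known single-crossing model.

\smallskip\noindent\textbf{Groups.}
Following the two-term relaxation of \citet{AE} and \citet{IKPS}, redefine the height of $\sigma$ as
\[
\max_g\ \max\Big\{|G_g|^{1/q-1}\sum_{j:\,\sigma(j)=g}P_{jg},\ \ \Big(\sum_{j:\,\sigma(j)=g}P_{jg}^q\Big)^{1/q}\Big\}.
\]
In \GA, give each group two counters, with increments $|G_g|^{1/q-1}P_{jg}/\Lambda$ and $(P_{jg}/\Lambda)^q$. The potential sums over all $2K$ counters, and its threshold becomes $4K$.

Both increments are at most $1$ for an admissible group. If $\Lambda\ge\Lambda^*$, an assignment of minimum height uses only admissible groups and adds at most $1$ to each counter. So the proof of Lemma~\ref{lem:groups} applies. The estimates sum to at most $4\Lambda^*$, and every counter is at most $X=\log_{3/2}(4K)$.

In one phase, the load of a machine is at most the average load of its group plus its own last job. The loads of one group in that phase therefore have norm at most $X\Lambda+X^{1/q}\Lambda\le2X\Lambda$. Over all groups and phases, the norm is at most $8XK^{1/q}\Lambda^*$.

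\smallskip\noindent\textbf{Chains.}
Since $f=1$, we have $e=1$, and the proof of Theorem~\ref{thm:chains} needs no initial move to favorites. Apply its assignment to a schedule with load vector $Y$. Group $g$ receives the jobs of at most $2|G_g|$ machines, and their times at most double. By H\"older's inequality, the first term of the height is at most $4\|Y\|_q$. The second is at most $2\|Y\|_q$. So \CA{} is $32XK^{1/q}$-competitive.

\smallskip\noindent\textbf{Blocks.}
Here $\mu=m$. The jobs that an optimal schedule does not place on near-favorites satisfy $\sum p_j\le\OPT$, because the total load is at most $m\,\OPT$. Moving them to favorites gives a schedule of norm at most $2\,\OPT$.

Let $Y^\beta$ be the load vector of the jobs of block $\beta$ in this schedule, and let $A^\beta$ be their load vector under the algorithm. By \eqref{eq:K} and Lemma~\ref{lem:blocks}(b), we can take a common bound $K=O(\log^2m)$ for all blocks. By Lemma~\ref{lem:blocks}(a),
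\[
\Big\|\sum_\beta A^\beta\Big\|_q^q\le2^q\sum_\beta\|A^\beta\|_q^q\le\big(64XK^{1/q}\big)^q\sum_\beta\|Y^\beta\|_q^q\le\big(128XK^{1/q}\,\OPT\big)^q .
\]
If $q\ge\log_2K$, the ratio is $O(\log K)$. Otherwise we use the $O(q)$-competitive algorithm. In both cases the ratio is $O(\min\{q,\log\log m\})$.

\subsection{The lower bounds}

We may assume that $q\ge2$ and that $m$ is large. Let $h\le q$ be a positive integer. For a group $g$ with $m_g$ machines, redefine $x_g$ as $m_g^{1/q}$ times its average load. Then $x_g$ is additive over jobs. It is at most the norm of the loads in the group, with equality if these loads are equal.

In Lemma~\ref{lem:halving}, let $C$ denote the norm, and let (i) ask for norm at most $2$ on each group. The same proof gives $\E[C]\ge h/4$ and $\OPT\le2\cdot2^{h/q}\le4$. The ratio is therefore at least $h/16$.

For $r\ge3$, the batches of Lemma~\ref{lem:boxes} with $d=f=1$ satisfy both conditions. Take $h=\lfloor\min\{q,\log_2m\}\rfloor$.

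For $r=2$, let $\lambda=h+1$, $N=2^h$ and $\nu=\lambda^{2-2/q}\ge\lambda$. Group $g<N$ has $m_g=\lambda^{2g}$ machines, and the remaining machines form group $N$. For $D=\{a,\dots,b\}$, the batch has $\frac{|D|}2m_b$ jobs, whose time on group $g$ is
\[
m_b^{-1/q}\big(\nu^{a-b}+\nu^{g-b}\big).
\]
These are again related machines with overhead. Since $m_g^{1-1/q}=\nu^g$, a group $g<N$ that receives $y_gm_b$ jobs has $x_g=y_g(1+\nu^{a-g})$. Spreading $m_b$ jobs evenly over each group of a child gives (i).

For (ii), let $C<h$. As before, $\sum_{g<a}y_g\le C/(\nu-1)\le C/h$. Each job on a group $g>b$ contributes at least $\nu^q/m_b$ to $C^q$. Hence $\sum_{g>b}y_g\le(C/\nu)^q\le C/h$. It follows that $\sum_{g\in D}x_g\ge|D|/2-2C/h$, which gives (ii) because $|D|\ge2$.

The construction needs at most $(h+1)^{2^{h+1}}$ machines. So we can take $h=\Omega(\min\{q,\log\log m\})$. \qed

\end{document}
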